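# Verification Asymmetry in Optimal Transport Beyond Coordinates and Full Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A transport plan can be certified by adding up low-dimensional transport costs, or refuted by a cost-decreasing cycle. A recent separation shows that certification can need all $d$ dimensions while four edges suffice for refutation. It covers only coordinate-block certificates and full-support candidates. We remove both restrictions. For every $d\ge2$ we construct a finite instance in the unit ball on which every suboptimal coupling has a four-edge refutation, while any certificate built from jointly 1-Lipschitz maps into $\mathbb R^k$ leaves a gap of at least $c(1-k/d)$. The maps may be nonlinear, adapted to the instance, and arbitrarily numerous. The constant $c>0$ is universal, and the rate is optimal for every $k$. For linear maps, a second family forces width $d$ to certify any prescribed fraction $\eta\in(0,1)$ of the optimal cost. We also show that the worst-case linear width on $n$ atoms is $(4+o(1))\ln n/(\eta-1-\ln\eta)$.

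## 1 Introduction

A lower bound on verification can have two causes: the transport problem may be hard to certify, or the verifier may be looking at the wrong features. A short refutation can likewise reflect the instance, or only the density of the candidate.

Anonymous (2026) introduced verification width and refutation size for optimal transport (OT). Their main theorem concerns transport from the even to the odd vertices of $\{-1,1\}^d$. Coordinate-block certificates need width $d$ there, while full-support suboptimal plans have four-edge refutations. Both qualifications are essential. We show that the same instance has an exact linear certificate of width one, and sparse suboptimal plans that no four-cycle improves. This raises the following question:

*Does the asymmetry survive when the verifier chooses its features freely and the candidate is arbitrary?*

**Three contributions.** **(1) A sharp separation for all Lipschitz certificates and all candidates.** On a single instance, every width-$k$ certificate has gap $\Omega(1-k/d)$ and every suboptimal plan has a four-edge refutation. In the worst case, optimizing over all nonlinear features therefore gains only a constant factor over discarding $d-k$ coordinates.

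**(2) Full linear width at every relative tolerance.** On a second family with the same refutation property, linear certificates of width $d-1$ recover an arbitrarily small fraction of the cost.

**(3) The dependence on support size.** We determine the largest linear width that $n$ atoms can force, including the leading constant.

## 2 Problem Setup and Proof Languages

Let $\mu,\nu$ be probability measures on $\mathbb R^d$, finitely supported unless stated otherwise. A coupling $\gamma$ has cost $U(\gamma)=\int\|x-y\|^2d\gamma$, and the minimum cost is $P^*=W_2^2(\mu,\nu)$. We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. The constants $c,C$, and those implied by $\lesssim$, are positive and universal.

**Definition 1 (Certificates and width).** A *certificate of width $k$* is a finite family $F=(F_1,\dots,F_R)$ of maps $F_r:\mathbb R^d\to\mathbb R^k$ such that $\sum_r\|F_r(x)-F_r(y)\|^2\le\|x-y\|^2$ for all $x,y$. Its value is
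$$L_F=\sum_r W_2^2\big((F_r)_\#\mu,(F_r)_\#\nu\big).$$
Let $w^{\rm Lip}_\varepsilon(\gamma)$ be the least width of a certificate with $U(\gamma)-L_F\le\varepsilon$. Define $w^{\rm lin}_\varepsilon$ by requiring linear maps, and $w^{\rm coord}_\varepsilon$ by requiring the projections of a coordinate partition.

Pushing an optimal plan through each $F_r$ shows that $L_F\le P^*$. Clearly $w^{\rm Lip}_\varepsilon\le w^{\rm lin}_\varepsilon\le w^{\rm coord}_\varepsilon$, and the last quantity is the width in the parity theorem. The linear language already contains all bases, overlapping blocks and weighted frames.

**Definition 2 (Four-edge completeness).** A *four-edge refutation* of $\gamma$ is a pair $(x,y),(x',y')\in\operatorname{supp}\gamma$ with $\langle x-x',y-y'\rangle<0$. A coupling without one is *monotone*. An instance is *four-edge complete* if every suboptimal coupling has a four-edge refutation.

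Exchanging the targets of such a pair saves $2|\langle x-x',y-y'\rangle|$ per unit of mass. Optimal couplings are monotone. In the notation of Anonymous (2026), four-edge completeness says that $\ell_0^-=4$ for every suboptimal candidate.

## 3 Positive Verification Complexity

### 3.1 The main separation

**Theorem 3 (Sharp separation under Lipschitz proofs).** *For every $d\ge2$ there is an instance in the unit ball of $\mathbb R^d$, with at most $(Cd)^d$ atoms, such that:*

1. *every certificate of width $k\le d$ satisfies $P^*-L_F\ge c\,(1-k/d)$;*
2. *every suboptimal coupling has a four-edge refutation.*

*In particular, optimal candidates have $w^{\rm Lip}_\varepsilon\ge(1-\varepsilon/c)d$, and $w^{\rm Lip}_\varepsilon=d$ for $\varepsilon<c/d$. If part 1 is required only for $k\le d/2$, then $C^d$ atoms suffice.*

*Conversely, for every $1\le k\le d$, every instance in the unit ball has a coordinate certificate of width $k$ with gap at most $4(1-k/d)$.*

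Scaled into the unit ball, parity has coordinate gap $4/d$ at every width below $d$. Theorem 3 attains this order at $k=d-1$ against all Lipschitz certificates. For $k\le d/2$ its gap is larger by a factor of order $d$.

The instance has seventeen blocks, and within each block all couplings cost the same. Nine blocks contain transport segments that cross in closed hexagons. A nearly exact certificate must nearly preserve the lengths of these segments, which forces it to be nearly linear. The other eight blocks force the modulus of each linear part to nearly commute with a quantum expander. A matrix of low rank cannot do so.

### 3.2 Why parity does not suffice

**Proposition 4 (Parity outside its restrictions).** *On the parity instance, where $P^*=4$, optimal candidates have $w_0^{\rm lin}=1$. If a Hadamard matrix of order $d$ exists, the certificate can be an orthonormal basis. For $d\ge6$, some coupling of cost $12$ has no four-edge refutation.*

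Each signed coordinate sum reveals parity through its residue modulo four. The difficulty of that instance therefore depends on the basis.

### 3.3 Linear proofs can miss almost all of the cost

**Theorem 5 (Separation at every relative tolerance).** *Let $d\ge2$ and $0<\eta<1$. There is a set $Z\subset\mathbb S^{d-1}$ with*
$$|Z|\le Cd^6\ln(2d/\eta)\,\eta^{-(d+1)/2}$$
*such that the instance $\mu=\operatorname{Unif}(Z\cup\{0\})$, $\nu=\operatorname{Unif}(Z)$ is four-edge complete, and $L_F\le\eta P^*$ for every linear certificate of width below $d$. Hence optimal candidates have $w^{\rm lin}_\varepsilon=d$ for all $\varepsilon<(1-\eta)P^*$.*

A singular linear map sends some point of $Z$ close to the origin. The central mass can enter the projected sphere there and then spread by short steps. By the Cramér–Wold theorem, no instance with $P^*>0$ achieves $\eta=0$.

### 3.4 Stability of the positive bounds

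**Lemma 6 (Perturbation).** *If $W_2(\mu,\mu')+W_2(\nu,\nu')\le\delta$, then $\sqrt{P^*}$ and every $\sqrt{L_F}$ change by at most $\delta$. For arbitrary measures in the unit ball, the gap $P^*-L_F$ changes by at most $8\delta$.*

For $k\le d/2$, the constant gap of Theorem 3 thus persists in a Wasserstein neighborhood whose radius does not depend on $d$.

## 4 Local Refutation Without Full Support

Fix a unit vector $e$. A *tied chain* is an instance $\mu=\frac1N\sum_{b=1}^N\mu_b$, $\nu=\frac1N\sum_{b=1}^N\nu_b$, where $\mu_b,\nu_b$ are probability measures of the following form.

- There are heights $s_1<\dots<s_N$ and $t_1<\dots<t_N$ whose consecutive differences are at least some $\Delta>0$.
- For some linear subspace $V_b$, the measure $\mu_b$ is supported in $s_be+V_b$ and $\nu_b$ is supported in $t_be+V_b^\perp$.
- These supports lie within distance $\Delta/4$ of $s_be$ and $t_be$, respectively.

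The blocks need not be finitely supported.

**Lemma 7 (Tied chains).** *In a tied chain, every coupling that sends each $\mu_b$ to $\nu_b$ is optimal. Every other coupling has a four-edge refutation.*

The ties give the proof of Theorem 3 many optimal plans to test a certificate against. For the linear results we use instances with only one monotone plan.

**Lemma 8 (Spheres with a center).** *The following instances are four-edge complete.*

1. *$\nu$ is finitely supported on the unit sphere and $\mu=(1-t)\nu+t\delta_0$, with $0<t<1$. Here $P^*=t$.*
2. *$\mu=\frac23\delta_0+\frac16(\sigma_++\sigma_-)$ and $\nu=\mu-t(\sigma_+-\sigma_-)$, with $0<t<1/6$. The measures $\sigma_\pm$ are uniform on finite sets $Z_\pm$ of unit vectors, and $\langle u,v\rangle<0$ on $Z_+\times Z_-$. Here $P^*=2t$.*

## 5 Limits Imposed by Support Size

Let $K(n,\eta)$ be the largest value of $w^{\rm lin}_{(1-\eta)P^*}$ at an optimal candidate, over all dimensions and all instances with at most $n$ atoms per marginal.

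**Theorem 9 (Width against support size).** *For fixed $0<\eta<1$, as $n\to\infty$,*
$$K(n,\eta)=\frac{(4+o(1))\ln n}{\eta-1-\ln\eta}.$$
*The lower bound is attained by four-edge complete instances.*

In particular, a constant gap at width $d/2$ requires $e^{\Omega(d)}$ atoms. The bound $C^d$ in Theorem 3 is therefore optimal up to its base.

## 6 Related Work

**Composed lower bounds.** The verification profile and the separation strengthened here are due to Anonymous (2026). Summing transport costs over an orthonormal basis goes back to Cuesta-Albertos et al. (1996). Paty & Cuturi (2019) optimize one projection, while Fulop & Danos (2021) and Lopes dos Santos et al. (2026) optimize one Lipschitz map. The closest language to ours is the optimal sliced Wasserstein distance of Nguyen (2026), whose linear and nonlinear versions correspond to $k=1$ in Definition 1. Theorem 3 limits all of these bounds for quadratic cost.

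**Loss under projection.** Linear projections are known to lose an unbounded factor. See Kitagawa & Takatsu (2023), Niles-Weed & Shkrob (2026), and the projected empirical rates of Niles-Weed & Rigollet (2022). Hopper (2024) uses related measures on spheres for this purpose. Theorem 5 combines such a loss at rank $d-1$ with four-edge completeness and an explicit support bound. The upper bound in Theorem 9 is a standard Johnson–Lindenstrauss argument. Izzo et al. (2021) show that Gaussian projections need logarithmic dimension to preserve transport cost. Our lower bound covers every instance-dependent linear family and identifies the constant.

**Swaps, rigidity and expansion.** Lemma 7 is a block form of Monge uncrossing (Hoffman, 1963). Jiang et al. (2026) give other conditions under which swap-stable plans are optimal. The proof of Theorem 3 borrows three further ideas. Crossed segments are rigid by a stress identity, as in tensegrity theory (Connelly, 1982). Near-isometries are close to linear maps on average (Kalton, 2003). A spectral gap for conjugation excludes almost-invariant subspaces (Lubotzky & Zelmanov, 2008).

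## 7 Limitations and Conclusion

**Limitations.** The results are worst-case statements, and we report no experiments. The constant in Theorem 3 is very small and has not been optimized. Its four-edge completeness uses exact ties, so Lemma 6 preserves only the positive half. Theorems 5 and 9 concern linear certificates, and their hard instances have small optimal cost relative to their diameter. The choice of cost matters: for $W_1$, Kantorovich–Rubinstein duality gives an exact certificate from one Lipschitz function.

**Conclusion.** Verification asymmetry in quadratic OT requires neither a fixed basis nor dense candidates. Four edges can refute every suboptimal plan on an instance where every Lipschitz certificate needs almost all $d$ dimensions, even at constant accuracy.

## A Proofs

### A.1 Proofs of Lemmas 6, 7 and 8

**Lemma 6.** By Minkowski's inequality, $\sqrt{L_F}$ is a pseudometric on measures, and it is bounded by $W_2$. The first claim follows from the triangle inequality. In the unit ball both distances are at most $2$, so each square changes by at most $4\delta$. ∎

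**Lemma 7.** Suppose a coupling moves mass between different blocks, and let $b$ be the least index involved. Since $\mu_b$ and $\nu_b$ have equal weight, block $b$ both sends mass to a later block and receives mass from a later block. Choose support pairs $(x,y)$ and $(x',y')$ of these two kinds, respectively.

Each of $x'-x$ and $y-y'$ has the form $pe+a$ with $p\ge\Delta$ and $\|a\|\le\Delta/2$. Each therefore makes an angle of at most $30^\circ$ with $e$, so $\langle x-x',y-y'\rangle<0$.

Optimal couplings are monotone, so they respect the blocks. Within a block, orthogonality makes $\|x-y\|^2$ the sum of a function of $x$ and a function of $y$. All couplings that respect the blocks therefore have the same cost. ∎

**Lemma 8.** It suffices to show that there is only one monotone coupling $\gamma$. Suppose $\gamma(0,v)>0$ for a unit vector $v$. If also $\gamma(v,y)>0$, then $\langle v,y-v\rangle\ge0$ and $\|y\|\le1$, which forces $y=v$. Thus
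$$\gamma(0,v)>0\ \Longrightarrow\ \gamma(v,v)=\mu(v)\ \text{ and }\ \gamma(0,v)\le\nu(v)-\mu(v).\tag{1}$$

In part 1, the origin sends mass $t$ to the sphere. The numbers $\nu(v)-\mu(v)$ are positive and sum to $t$. Hence every bound in (1) is attained. This determines $\gamma$, and its cost is $t$.

In part 2, $\gamma(0,0)\ge1/3$. Comparison with the pair $(0,0)$ excludes transport between $Z_+$ and $Z_-$ in either direction. The origin must therefore send at least $t$ to $Z_-$. As before, (1) determines all rows and columns indexed by $Z_-$. Exchanging sources and targets determines those indexed by $Z_+$. The resulting plan moves mass $t$ from $Z_+$ to $0$ and mass $t$ from $0$ to $Z_-$, at cost $2t$. ∎

### A.2 Two tools for Theorem 3

Let $F$ be a 1-Lipschitz map between Euclidean spaces. Put
$$\omega(x,y)=\|x-y\|^2-\|F(x)-F(y)\|^2\ge0.$$
For a finite list $X$, with repetitions allowed, let $\omega(X)$ be the maximum of $\omega$ on $X\times X$. A *$w$-center* of $X$ is a convex combination of its entries with all weights at least $w>0$.

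**Lemma 10 (Rigidity).**

1. *If $X$ and $Y$ have a common $w$-center, then $\omega(X\cup Y)\le w^{-2}\max\{\omega(X),\omega(Y)\}$.*
2. *If $x$ and $y$ are $w$-centers of $X$, then $\omega(x,y)\le4w^{-4}\omega(X)$.*
3. *If finitely supported probability measures $\alpha,\beta$ on $\operatorname{conv}X$ have the same mean, then $\|\int F\,d\alpha-\int F\,d\beta\|^2\le8\omega(X)$.*

*Proof.* For independent $\xi,\xi'\sim\alpha$ and $\zeta,\zeta'\sim\beta$,
$$2\mathbb E\|\xi-\zeta\|^2-\mathbb E\|\xi-\xi'\|^2-\mathbb E\|\zeta-\zeta'\|^2=2\|\mathbb E\xi-\mathbb E\zeta\|^2.$$
Subtract the same identity for the images under $F$. When $\alpha$ and $\beta$ have the same mean, this gives
$$2\mathbb E\omega(\xi,\zeta)+2\Big\|\int F\,d(\alpha-\beta)\Big\|^2=\mathbb E\omega(\xi,\xi')+\mathbb E\omega(\zeta,\zeta').\tag{2}$$
Part 1 follows because each cross pair has weight at least $w^2$.

For part 2, write $x=\sum\alpha_ix_i$ and $y=\sum\beta_ix_i$ with all weights at least $w$. Then $y=\frac w2x+\sum(\beta_i-\frac w2\alpha_i)x_i$ is a $(w/2)$-center of $X\cup\{x\}$. Apply part 1 to add first $x$ and then $y$.

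For part 3, equation (2) shows that $\|\int F\,d\lambda-F(x)\|\le\sqrt{\omega(X)/2}$ whenever $\lambda$ is supported on $X$ and has mean $x$. Replace each atom of $\alpha$ by such a measure, and apply the bound once more to the mixture. This puts $\int F\,d\alpha$ within $\sqrt{2\omega(X)}$ of the value of $F$ at the common mean. The same holds for $\beta$. ∎

**Lemma 11 (Expanding reflections).** *For every $d\ge2$ there are symmetric orthogonal $d\times d$ matrices $S_1,\dots,S_8$ such that every real symmetric $H$ satisfies*
$$\min_{\lambda\in\mathbb R}\|H-\lambda I\|_F^2\lesssim\sum_{j=1}^8\|HS_j-S_jH\|_F^2.$$

*Proof.* Hastings (2007) proves the following for independent Haar unitaries $U_1,U_2$ on $\mathbb C^m$. With probability tending to one as $m\to\infty$, the map
$$X\mapsto\tfrac14\sum_{i=1}^2(U_iXU_i^*+U_i^*XU_i)$$
has norm at most $\sqrt3/2+o(1)$ on traceless matrices with the Frobenius norm. Expanding squares gives $\|X\|_F^2\lesssim\sum_i\|XU_i-U_iX\|_F^2$ for traceless $X$ and all large $m$. For each of the finitely many remaining $m$, any irreducible pair of unitaries gives such an inequality.

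Take $m=\lfloor d/2\rfloor$. Regard $U_1$, $U_2$ and $J=\mathrm iI$ as orthogonal maps of $\mathbb R^{2m}$, extended by the identity if $d$ is odd. By its normal form, every orthogonal matrix is a product of two symmetric orthogonal matrices. Let $S_1,\dots,S_6$ be the six factors. Let $S_7$ negate the last coordinate, and let $S_8$ exchange the last two.

Let $\beta=\max_j\|HS_j-S_jH\|_F$, and let $H'$ be the leading $2m\times2m$ block of $H$. The commutators of $H'$ with $U_1,U_2,J$ have norm at most $2\beta$. So $H'$ is within $\beta$ of $(H'+JH'J^\top)/2$, which commutes with $J$ and represents a Hermitian matrix. That matrix has commutators of norm $O(\beta)$ with $U_1,U_2$. It is therefore within $O(\beta)$ of some $\lambda I$ with $\lambda$ real.

This settles even $d$. For odd $d$, the commutator with $S_7$ shows that the off-diagonal part of the last row has norm $O(\beta)$. The commutator with $S_8$ then gives $H_{dd}=\lambda+O(\beta)$. ∎

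We also use two published inequalities. Write $|A|=(A^\top A)^{1/2}$. For matrices $A,B$ of the same size,
$$\big\||A|-|B|\big\|_F^2\le\|A^\top A-B^\top B\|_1,\qquad \big\||A|-|B|\big\|_F^2\le2\|A-B\|_F^2.\tag{3}$$
The first is due to Powers & Størmer (1970) and the second to Araki & Yamagami (1981).

### A.3 Proof of Theorem 3

For the converse statement, let $Q$ project onto the $d-k$ coordinates with the smallest second moments under $\mu+\nu$. Lift an optimal plan for the other $k$ coordinates to a coupling of $\mu$ and $\nu$. The omitted coordinates add at most $2\int\|Qx\|^2d(\mu+\nu)\le4(1-k/d)$ to its cost. Completing the partition with singletons can only increase the certificate's value.

For the lower bound, we build a compactly supported instance and discretize it at the end.

**Step 1: a fixed hexagon.** Write points of $\mathbb R\times\mathbb R^2$ as $(h,p)$, and call $h$ the height. Consider the closed hexagon with vertices
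$$q_j=\big(h_j,\cos\tfrac{j\pi}3,\sin\tfrac{j\pi}3\big),\qquad(h_0,\dots,h_5)=(-2,0,2,-2,0,2).$$
Extend the sides $q_0q_1$, $q_1q_2$, $q_2q_3$ to segments with respective height ranges
$$[-3.5,\ 0.2],\qquad[-0.2,\ 3.5],\qquad[-2\sqrt3,\ 2\sqrt3].$$
Call these the *basic segments*. Their images under $(h,p)\mapsto(h,-p)$ extend the other three sides. Consecutive segments meet at a point interior to both.

The two endpoints of each segment have orthogonal $p$-components. Indeed, $p$ moves along a line at distance $\sqrt3/2$ from the origin. Measured from the foot of the perpendicular, the endpoint positions are $(-\frac54,\frac35)$, $(-\frac35,\frac54)$ and $(-\frac{\sqrt3}2,\frac{\sqrt3}2)$. Each pair has product $-3/4$.

Let $\Lambda$ list the twelve endpoints. Their mean is $0$, and their convex hull is three-dimensional and contains $(\pm3.5,0)$. Hence $(h,0)$ is an interior point for $|h|<3.5$. Put $\kappa=10^{-4}$. For some universal $\rho\in(0,\kappa]$ and $w>0$, the set
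$$\mathcal K=\{(h,p):|h|\le3.49,\ \|p\|\le3\rho/\kappa\}$$
lies in $(1-12w)\operatorname{conv}\Lambda$. Every point of $\mathcal K$ is then a $w$-center of $\Lambda$.

**Step 2: the instance.** Fix a unit vector $e\in\mathbb R^d$. Choose an orthogonal decomposition $\mathbb R^d=E_1\oplus E_2\oplus E_3$ with $0\le\dim E_i\le d/2$, and linear isometries $J_i:E_i\to E_i^\perp$. For a unit vector $z=z_1+z_2+z_3$ with $z_i\in E_i$, define affine maps
$$T_{z,i}(h,p)=\big(h+\tfrac i{1000}\big)e+\kappa(p_1z_i+p_2J_iz_i).$$
Let $z$ be uniform on $\mathbb S^{d-1}$. The instance has seventeen blocks of equal weight.

- For each $i\in\{1,2,3\}$ and each basic segment, with lower endpoint $a$ and upper endpoint $a'$, the source is the law of $T_{z,i}(a)$ and the target is the law of $T_{z,i}(a')$.
- For $1\le j\le8$, put $P_j^\pm=(I\pm S_j)/2$, $s_j=-1+\frac j{1000}$ and $t_j=3.47+\frac j{1000}$. The source is the law of $s_je+\rho P_j^+z$ and the target is the law of $t_je+\rho P_j^-z$.

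In every block, the source and target offsets lie in orthogonal subspaces. For the first nine blocks this follows from Step 1 and the identity
$$\langle p_1v+p_2J_iv,\ p_1'v'+p_2'J_iv'\rangle=\langle p,p'\rangle\langle v,v'\rangle\qquad(v,v'\in E_i).$$
All offsets have norm at most $2\kappa$.

Order the blocks as follows: the three from $q_0q_1$, the three from $q_2q_3$, the eight reflection blocks, and the three from $q_1q_2$. Source heights and target heights then both increase in steps of at least $10^{-3}$. So the instance is a tied chain.

**Step 3: what the gap controls.** Fix a certificate $F$ of width $k$, and let $G=P^*-L_F$. Define $\omega$ using the stacked map $F$. For any block and any couplings $\pi,\pi_1,\dots,\pi_R$ of its source and target,
$$\int\omega\,d\pi\le17G,\qquad 2\sum_r\operatorname{Cov}_{\pi_r}\big(F_r(x),F_r(y)\big)\le17G.\tag{4}$$
Here $\operatorname{Cov}(\xi,\zeta)=\mathbb E\langle\xi-\mathbb E\xi,\zeta-\mathbb E\zeta\rangle$.

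To prove the first bound, use $\pi$ in the given block and product couplings elsewhere. The resulting plan $\gamma$ is optimal by Lemma 7, so $L_F\le P^*-\int\omega\,d\gamma$.

For the second, start with product couplings in all blocks. The costs of the images of this plan under the $F_r$ sum to at most $P^*$. For the $r$th image, switching the given block to $\pi_r$ reduces the cost by $\frac2{17}\operatorname{Cov}_{\pi_r}(F_r(x),F_r(y))$.

**Step 4: the certificate nearly preserves affine relations.** Apply $T_{z,1},T_{z,2},T_{z,3}$ to the six segments. Let $\delta(z)$ be the sum of $\omega$ over the eighteen resulting pairs of endpoints. For random $z$, each pair is a coupling of one block; for the three opposite sides, use $T_{z,i}(h,-p)=T_{-z,i}(h,p)$. By (4),
$$\mathbb E\delta(z)\lesssim G.$$

Now add the six segments of Step 1 one at a time, in cyclic order. Inductively, every interior point of the newest segment is a strictly positive convex combination of all endpoints listed so far. To see this, write it as a mixture of the crossing point with the preceding segment and another interior point of the newest segment.

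Lemma 10(1) therefore applies at each addition. The weights depend only on the fixed hexagon, and affine maps preserve convex combinations. Hence $\omega(T_{z,i}\Lambda)\lesssim\delta(z)$.

Let $\Lambda_z=\bigcup_iT_{z,i}\Lambda$. The origin equals $T_{z,i}(-i/1000,0)$, so it is a $w$-center of every $T_{z,i}\Lambda$. Five more applications of Lemma 10(1) give
$$\omega(\Lambda_z\cup\Lambda_{z'})\lesssim\delta(z)+\delta(z')\qquad(z,z'\in\mathbb S^{d-1}).$$
For $|h|\le3.48$ and $|\tau|\le\rho$, the point
$$he+\tau z=\frac13\sum_{i=1}^3T_{z,i}\Big(h-\frac i{1000},\,\big(3\tau/\kappa,\,0\big)\Big)$$
is a $(w/3)$-center of $\Lambda_z$. Parts 2 and 3 of Lemma 10 now yield
$$\omega(\rho z,-\rho z)\lesssim\delta(z),\tag{5}$$
$$\Big\|F\big(he+\rho\tfrac{z+z'}2\big)+F(0)-F(he)-\tfrac12F(\rho z)-\tfrac12F(\rho z')\Big\|^2\lesssim\delta(z)+\delta(z').\tag{6}$$
For (6), compare $\frac12\delta_{he+\rho(z+z')/2}+\frac12\delta_0$ with $\frac12\delta_{he}+\frac14\delta_{\rho z}+\frac14\delta_{\rho z'}$.

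**Step 5: the certificate is nearly linear on a sphere.** Expand $f(z)=F(\rho z)/\rho$ in spherical harmonics. Let $a_\ell$ be the squared $L^2$ norm of its degree-$\ell$ part. Since $f$ is 1-Lipschitz, its tangential derivative has squared Frobenius norm at most $d-1$ almost everywhere. Thus $\sum_\ell\ell(\ell+d-2)a_\ell\le d-1$, and so
$$a_1+2\sum_{\ell\ge2}a_\ell\le1.$$
On the other hand, (5) gives
$$\sum_{\ell\text{ odd}}a_\ell=\tfrac14\mathbb E\|f(z)-f(-z)\|^2\ge1-CG.$$
Write the degree-one part as $Az$, where $A$ stacks matrices $A_r\in\mathbb R^{k\times d}$. Then $a_1=\|A\|_F^2/d$, and the two inequalities imply
$$\mathbb E\|f(z)-\mathbb Ef-Az\|^2\lesssim G,\qquad\frac1d\sum_r\|A_r\|_F^2\ge1-2CG.\tag{7}$$

**Step 6: the linear parts nearly commute with the reflections.** Fix $j$ and drop it from the notation. Put
$$g^+(z)=F(se+\rho P^+z)/\rho,\qquad g^-(z)=F(te+\rho P^-z)/\rho.$$
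Write $g^\pm(z)=\mathbb Eg^\pm+B^\pm z+u^\pm(z)$, where $u^\pm$ contains the harmonics of degree at least two. Since $g^\pm(\pm Sz)=g^\pm(z)$, we have $B^\pm S=\pm B^\pm$.

Apply (6) with $z'=\pm Sz$, which is also uniform, and then apply (7). This shows that $g^\pm$ is within $O(\sqrt G)$ in $L^2$ of a constant plus $AP^\pm z$. By orthogonality of the harmonic degrees,
$$\frac1d\|B^\pm-AP^\pm\|_F^2+\mathbb E\|u^\pm\|^2\lesssim G.\tag{8}$$

For each $r$, choose an orthogonal matrix $O_r$ with $\operatorname{tr}\big((B_r^+)^\top B_r^-O_r\big)=\|(B_r^+)^\top B_r^-\|_1$. Let $\pi_r$ be the law of $(se+\rho P^+z,\ te+\rho P^-O_rz)$, which is a coupling of this block. Orthogonal maps preserve harmonic degree, so
$$\rho^{-2}\operatorname{Cov}_{\pi_r}\big(F_r(x),F_r(y)\big)=\frac1d\|(B_r^+)^\top B_r^-\|_1+\mathbb E\langle u_r^+(z),u_r^-(O_rz)\rangle.$$
Sum over $r$ and use (4), (8) and Cauchy–Schwarz to obtain
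$$\frac1d\sum_r\|(B_r^+)^\top B_r^-\|_1\lesssim G.\tag{9}$$

Let $D_r=B_r^++B_r^-$. Then $D_rS=B_r^+-B_r^-$ and $|D_rS|=S|D_r|S$. The first inequality in (3), applied to $D_r$ and $D_rS$, gives
$$\big\||D_r|-S|D_r|S\big\|_F^2\le4\|(B_r^+)^\top B_r^-\|_1.$$
By (8), $\frac1d\sum_r\|A_r-D_r\|_F^2\lesssim G$. The second inequality in (3) and the bound (9) therefore give, for every $j$,
$$\frac1d\sum_r\big\||A_r|S_j-S_j|A_r|\big\|_F^2\lesssim G.\tag{10}$$

**Step 7: the rank obstruction.** The matrix $H=|A_r|$ has rank at most $k$, so $(\operatorname{tr}H)^2\le k\|H\|_F^2$. Hence
$$\min_\lambda\|H-\lambda I\|_F^2=\|H\|_F^2-\frac{(\operatorname{tr}H)^2}d\ge\Big(1-\frac kd\Big)\|A_r\|_F^2.$$
Sum over $r$ and apply Lemma 11, (10) and (7). We get $(1-k/d)(1-2CG)\lesssim G$, and therefore $1-k/d\lesssim G$.

**Step 8: finite support.** Scale the instance by $1/4$. It now lies in the unit ball, and every width-$k$ certificate has gap at least $c_0(1-k/d)$ for a universal $c_0>0$.

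In each block, replace $z$ by its nearest point in a $\tau$-net of the sphere with at most $(1+2/\tau)^d$ points. The result is a finite tied chain, so Lemma 7 proves part 2. Each marginal moves by at most $\tau/4$ in $W_2$. By Lemma 6, each gap changes by at most $4\tau$.

Taking $\tau=c_0/(8d)$ proves part 1 with $c=c_0/2$ for all $k<d$, and the case $k=d$ is trivial. For $k\le d/2$, the choice $\tau=c_0/16$ suffices. These choices give the two stated bounds on the number of atoms. ∎

### A.4 Proof of Proposition 4

If $x$ is even and $y$ is odd, then $x-y$ has an odd number of nonzero entries, each equal to $\pm2$. So $|\langle h,x-y\rangle|\ge2$ for every $h\in\{-1,1\}^d$. The maps $F_h=2^{-d/2}\langle h,\cdot\rangle$ satisfy $\sum_hF_h(z)^2=\|z\|^2$. Their certificate has value at least $2^d\cdot4\cdot2^{-d}=P^*$. The same computation applies to the rows of a Hadamard matrix divided by $\sqrt d$.

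For $d\ge6$, let $T$ apply $(a,b)\mapsto(-b,a)$ to three disjoint coordinate pairs and fix the other coordinates. It maps even vertices bijectively to odd vertices, and $\|x-Tx\|^2=12$ on the cube. Since $T$ is linear and $\langle z,Tz\rangle\ge0$ for all $z$, its coupling is monotone. ∎

### A.5 Proof of Theorem 5

For a matrix $A$, the *energy* of a path $x_0,\dots,x_\ell$ is $\sum_i\|A(x_i-x_{i-1})\|^2$.

**Lemma 12 (Rerouting).** *Let $\mu,\nu,\alpha,\beta$ be probability measures on a finite set $X$, with $\mu-\nu=t(\alpha-\beta)$ and $\mu(x)\ge t>0$ on $X$. Suppose each point of $\operatorname{supp}\alpha$ is joined to each point of $\operatorname{supp}\beta$ by a path in $X$ of energy at most $\mathcal E$. Then $W_2^2(A_\#\mu,A_\#\nu)\le t\mathcal E$.*

*Proof.* Delete loops from the paths. Put mass $t\alpha(x)\beta(y)$ on each directed edge of the path from $x$ to $y$, and sum over $(x,y)$. At most $t$ leaves any vertex, so the rest of its $\mu$-mass can stay in place. The second marginal is $\mu-t(\alpha-\beta)=\nu$, and the projected cost is at most $t\mathcal E$. ∎

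We record three facts.

**(a)** A linear certificate satisfies $\sum_rA_r^\top A_r\preceq I$, so $\sum_r\|A_r\|_F^2\le d$.

**(b)** Let $E$ be a $k$-dimensional subspace containing the rows of $A$. A uniform unit vector $\xi\in E$ satisfies $\|A\xi\|^2\le\|A\|_F^2/k$ with probability at least $1/k$. This is because some member of every orthonormal basis of $E$ does.

**(c)** Given $N$ unit vectors $v$ with $\langle v,e\rangle\ge0$, divide each shortest arc from $e$ to $v$ into $m$ equal pieces. Call the resulting set of at most $mN+1$ points their *$m$-fan about $e$*. Any two of its points are joined by at most $2m$ steps of length at most $\pi/(2m)$. This path has energy at most $5\|A\|_F^2/m$.

Now put $\theta=\eta(1-1/d)$. Fix $A\in\mathbb R^{(d-1)\times d}$ with $\|A\|_F=1$, and a hyperplane $E$ containing its rows. For a uniform unit vector $v$, the variable $\|P_Ev\|^2$ has law $\operatorname{Beta}(\frac{d-1}2,\frac12)$. Its density at $b$ is at least $b^{(d-3)/2}/\pi$, so
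$$\Pr\big[\|P_Ev\|^2\le\theta(1-1/d)\big]\ge\frac{2\,[\eta(1-1/d)^2]^{(d-1)/2}}{\pi(d-1)}\ge\frac{\eta^{(d-1)/2}}{5d}.$$
The direction of $P_Ev$ is independent of its length. By (b), $\|Av\|^2\le\theta/d$ with probability at least $p=\eta^{(d-1)/2}/(5d^2)$.

The matrices of Frobenius norm one have an $\eta/(4d^2)$-net of size at most $(12d^2/\eta)^{d^2}$. Draw $N=\lceil p^{-1}d^2\ln(13d^2/\eta)\rceil$ independent uniform unit vectors. By a union bound, with positive probability each net matrix has a sample with $\|Av\|^2\le\theta/d$. Fix such an outcome. By approximation and scaling, every $A\in\mathbb R^{(d-1)\times d}$ has a sample $v$ with
$$\|Av\|^2\le\Big(\frac\theta d+\frac\eta{2d^2}\Big)\|A\|_F^2.$$

Change signs so that all samples satisfy $\langle v,e\rangle\ge0$. Let $Z$ be their $m$-fan with $m=\lceil10d^2/\eta\rceil$. It has the claimed size. With $t=1/(|Z|+1)$, Lemma 8(1) gives four-edge completeness and $P^*=t$.

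We have $\mu-\nu=t(\delta_0-\nu)$. Join $0$ to any point of $Z$ by stepping to the sample $v$ and then following the fan. Lemma 12 gives
$$W_2^2(A_\#\mu,A_\#\nu)\le t\Big(\frac\theta d+\frac\eta{d^2}\Big)\|A\|_F^2=\frac{\eta t}d\|A\|_F^2.$$
Summing over the certificate and using (a) gives $L_F\le\eta P^*$. ∎

### A.6 Proof of Theorem 9

Write $I(\theta)=(\theta-1-\ln\theta)/2$. We must show that $K(n,\eta)\sim2\ln n/I(\eta)$.

**Upper bound.** Fix $\theta\in(\eta,1)$. If $k\ge d$, the identity map is an exact certificate. Otherwise let $Q$ be a uniformly random orthogonal projection of rank $k$. For fixed $z\ne0$, Dasgupta & Gupta (2003, Lemma 2.2) show that
$$\Pr\big[\tfrac dk\|Qz\|^2\le\theta\|z\|^2\big]\le e^{-kI(\theta)}.$$
There are at most $n^2$ source–target differences, so
$$\mathbb E\big[\tfrac dkW_2^2(Q_\#\mu,Q_\#\nu)\big]\ge\theta\big(1-n^2e^{-kI(\theta)}\big)P^*.$$
Also, $\mathbb E[\frac dkQ]$ is the identity matrix. By compactness and Carathéodory's theorem, finitely many projections $Q_r$ with weights $\lambda_r$ reproduce both expectations. The maps $\sqrt{\lambda_rd/k}\,Q_r$ form a certificate of width $k$. Its value is at least $\eta P^*$ once
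$$kI(\theta)\ge2\ln n+\ln\frac\theta{\theta-\eta}.$$
Let $n\to\infty$ and then $\theta\downarrow\eta$.

**Lower bound.** Fix $\theta\in(0,\eta)$. Choose $a>0$ small enough that $(\sqrt{2\theta}+2\sin a)^2<2\eta$, and put $D=k^2$.

*Claim.* For large $k$ there are sets $\mathcal G,\mathcal H\subset\mathbb S^{D-1}$, each of size at most $e^{kI(\theta)/2+o(k)}$, with two properties:

- $\langle g,h\rangle<\tan^2a$ for all $(g,h)\in\mathcal G\times\mathcal H$;
- every $A\in\mathbb R^{k\times D}$ has such a pair with $\|A(g-h)\|^2\le(2\theta+2/k)\|A\|_F^2/D$.

To prove the claim, fix $A$ with $\|A\|_F=1$ and a $k$-dimensional subspace $E$ containing its rows. Write $\tilde g=\sqrt{D/k}\,P_Eg$, and set $s=(1+\theta)/2$ and $\varrho=(1-\theta)/(1+\theta)$.

Let $p_1$ be the probability that $\|\tilde g\|^2\in[s-1/k,s]$ for a uniform $g\in\mathbb S^{D-1}$. Let $p_2$ be the probability that two independent uniform unit vectors in $E$ have inner product at least $\varrho$. The variable $\|P_Eg\|^2$ has law $\operatorname{Beta}(\frac k2,\frac{D-k}2)$, and the inner product has density proportional to $(1-x^2)^{(k-3)/2}$. Stirling's formula gives
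$$p_1=e^{-kI(s)+o(k)},\qquad p_2=(1-\varrho^2)^{k/2}e^{o(k)}.$$
Since $1-\varrho^2=\theta/s^2$, we have $p_1^2p_2=e^{-kI(\theta)+o(k)}$.

A *batch* consists of $M=\lceil32/(p_1\sqrt{p_2})\rceil$ uniform vectors $g$ and $M$ uniform vectors $h$, all independent. By Chebyshev's inequality, with probability at least $3/4$, both sides have at least $16/\sqrt{p_2}$ vectors in the above window of lengths.

Condition on the projected lengths. Among the vectors in the window, the events that $\tilde g$ and $\tilde h$ have cosine at least $\varrho$ are pairwise independent, and their expected number is at least $256$. By Chebyshev's inequality again, one occurs with conditional probability at least $255/256$. Such a pair satisfies
$$\|\tilde g-\tilde h\|^2\le1/k+2s(1-\varrho)=2\theta+1/k.\tag{11}$$

So a batch contains a pair satisfying (11) with probability at least $1/2$. Select the first such pair in a fixed order of the indices. The law of the batch and the selection rule are invariant under orthogonal maps of $E$, so the direction of $\tilde g-\tilde h$ is uniform. By (b), with probability at least $1/(2k)$ the batch contains a pair with $\|A(g-h)\|^2\le(2\theta+1/k)/D$.

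Let $\mathcal G$ and $\mathcal H$ collect $k^5$ independent batches. The failure probability for a fixed $A$ is at most $e^{-k^4/2}$. The matrices of Frobenius norm one have a $1/(8kD)$-net of size at most $(24k^3)^{k^3}$. Passing to a net point changes $\|A(g-h)\|^2$ by at most $1/(kD)$. The second property therefore holds with probability tending to one.

The first property fails for a given pair with probability at most $e^{-k^2\tan^4(a)/2}$, and there are $e^{O(k)}$ pairs. This proves the claim.

Now work in $\mathbb R^{D+1}$, with $e$ the last coordinate vector. Let $Z_+$ be the $k^3$-fan about $e$ of the points $(g\cos a,\sin a)$. Let $Z_-$ be the $k^3$-fan about $-e$ of the points $(h\cos a,-\sin a)$. Each point of a fan is a nonnegative combination of its pole and one tip. The first property of the claim thus makes all inner products between $Z_+$ and $Z_-$ negative.

Use the instance of Lemma 8(2) with $t=1/(6|Z_+|+6|Z_-|)$. It is four-edge complete, has $P^*=2t$, and has at most $e^{kI(\theta)/2+o(k)}$ atoms.

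Let $(A_r)$ be a linear certificate of width $k$. Write $A_r=(A_r',b_r)$ with $b_r$ the last column, so that $\sum_r\|A_r'\|_F^2\le D$ and $\sum_r\|b_r\|^2\le1$. For each $r$, route mass through the first fan, across the pair that the claim supplies for $A_r'$, and through the second fan. Lemma 12, fact (c) and Minkowski's inequality give
$$\frac{L_F}t\le\frac{10(D+1)}{k^3}+\Big(\sqrt{2\theta+2/k}+2\sin a\Big)^2<2\eta$$
for large $k$. So the instance needs linear width greater than $k$.

It follows that $\liminf_nK(n,\eta)/\ln n\ge2/I(\theta)$. Letting $\theta\uparrow\eta$ completes the proof. ∎
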